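# The Continuous Mixing Set with Divisible Capacities: Linear and Semidefinite Formulations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the mixed-integer set defined by $s+r_t+c_ty_t\ge b_t$, $t=1,\dots,m$, where $s,r\ge0$, $y$ is an integer vector, and the capacities $c_t$ take $k$ values, each dividing the next. Its convex hull is known to have a compact linear extended formulation when $k=1$, and also when the variables $r_t$ are absent. We show that in general it has none: for every choice of the $k$ capacities, there is an instance with $3k-2$ rows that needs at least $(4/3)^{k-1}-1$ inequalities.

Nevertheless, linear optimization over the set takes polynomial time. Moreover, if consecutive capacities have ratio at least $(m+1)^{80km}$, then for every right-hand side the convex hull has an exact semidefinite formulation of polynomial size.

**Keywords:** Mixing Sets, Divisible Capacities, Extended Formulations, Semidefinite Programming

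## 1 Introduction

Given rationals $b_1,\dots,b_m$ and positive rationals $c_1,\dots,c_m$, consider the set
$$X^{CDIV}=\{(s,r,y)\in\mathbb R_+\times\mathbb R^m_+\times\mathbb Z^m:\ s+r_t+c_ty_t\ge b_t,\ t=1,\dots,m\}.$$
Throughout, the distinct values $C_1<\dots<C_k$ of the capacities $c_t$ are *divisible*, that is, each $C_i/C_{i-1}$ is an integer.

A *linear extended formulation* represents a convex set as an affine image of a polyhedron, and its size is the number of inequalities. A *semidefinite extended formulation* uses a linear matrix inequality instead, and its size is the order of the matrix. Equations are not counted. A formulation of $\operatorname{conv}(X^{CDIV})$ is *compact* if its size is polynomial in $m$.

Conforti and Wolsey [3] use unions of polyhedra to obtain compact formulations for two extensions of the mixing set that arise in lot-sizing. One has a continuous variable $r_t$ in every row, and the other has divisible capacities. We ask what happens when the two features are combined, with one integer variable per row and any number of capacities. The answer has three parts.

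1. Linear optimization over $X^{CDIV}$ takes polynomial time (Theorem 8).
2. For any $k\ge2$ divisible capacities, there is an instance with $3k-2$ rows whose linear extended formulations all have size at least $(4/3)^{k-1}-1$ (Theorem 9). This remains true if $y\ge0$ is imposed, as in [3].
3. If $C_i/C_{i-1}\ge(m+1)^{80km}$ for $i=2,\dots,k$, then for every $b$ there is a compact semidefinite extended formulation (Theorem 11).

So no decomposition into polynomially many polyhedra with compact linear formulations exists in general. The assumption in the third part can be met with numbers of polynomial length, and thus some of these sets have a compact semidefinite formulation but no compact linear one. We do not know whether that assumption can be dropped.

For the positive results we describe the vertices by the paths of a small network. The coordinates of a vertex are not linear in the incidence vector of its path: they also involve the product of an arc variable with the length that remains to be travelled. Section 2 develops tools for such products, and Section 3 applies them to $X^{CDIV}$.

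The closest earlier results treat the two features separately. For $k=1$, compact formulations are due to Miller and Wolsey [11] and Van Vyve [14]. For $r=0$, Zhao and de Farias [17] gave a polynomial algorithm, and compact formulations were found by Conforti, Di Summa and Wolsey [2] and Conforti and Zambelli [4]. Without divisibility, optimization is NP-hard even for $r=0$ [5]. Recently Yu and Küçükyavuz [16] treated the continuous mixing set with several capacities when $y$ is binary. The best-known example of polynomial optimization without a compact linear formulation is matching [13], where the rectangle covering bound that we use is only polynomial [7]. On the relative power of the two kinds of formulation, Fawzi, Saunderson and Parrilo [6] gave polytopes with linear size $\Omega(d^2)$ and semidefinite size $O(d\log d)$.

Several ingredients are borrowed. The analysis of vertices follows the pattern of [3, 17]. The search for thresholds in Lemma 1 resembles the search for bridges between convex hulls in [12]. The semidefinite program is a moment relaxation in the sense of Lasserre [9], and Lemma 2 rests on the classical map $t\mapsto3t^2-2t^3$ for lifting idempotents. Lemma 4 combines the covering bound of Yannakakis [15], a standard compression argument, and a count in the spirit of Kaibel and Weltge [8].

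## 2 Extended formulations and layered networks

A *layered network* $D$ is a digraph whose nodes are partitioned into consecutive stages, the first of which is a single source. The arcs from one stage to the next form a *layer*, and there are no other arcs. A *path* goes from the source to the last stage, and every node lies on a path. Each arc $e$ has a length $d_e\in\mathbb R$. Layers are of two kinds.

- In a *length layer*, arcs with a common tail have distinct lengths.
- In a *switch layer*, each tail has exactly two outgoing arcs, which are parallel and have length $0$. Distinct tails have distinct heads.

The first layer is a length layer. The length layers are numbered $k,k-1,\dots,1$ in the order in which they are traversed.

We work with functions on the set of paths. Let $z_e$ and $Z_v$ be the indicators that the path uses arc $e$ and node $v$. Let $R_e$ be the total length of its arcs in the layers after that of $e$. Define $P(D)$ to be the convex hull of the vectors $(z_e,\,z_eR_e)_e$ over all paths. An affine function of these vectors has the form
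$$F=\sum_e\alpha_ez_e+\sum_e\beta_ez_eR_e.\tag{1}$$
Given $F$, we order the arcs leaving each node: by decreasing length in a length layer, and by nondecreasing $\beta_e$ in a switch layer.

A *route* from $v$ is the part of a path that follows $v$. Call $D$ *ordered* if, whenever $e,f$ leave the same node and $d_e>d_f$, every route starting with $e$ is at least as long as every route starting with $f$.

**Lemma 1** *If $D$ is ordered and all data are rational, then $F$ can be minimized over the paths in polynomial time.*

**Proof:** Scale $F$ so that $\beta$ is integer. The cost of a route is the sum of $\alpha_e+\beta_eR_e$ over its arcs. Let $W_v(\lambda)$ be the minimum, over routes from $v$, of the cost plus $\lambda$ times the length. This function is concave, and we want its value at the source for $\lambda=0$. For $v$ not in the last stage, $W_v=\min_eW_e$ over the arcs $e=(v,w)$, where
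$$W_e(\lambda)=\alpha_e+\lambda d_e+W_w(\lambda+\beta_e).$$

If $e$ precedes $f$ at $v$, then $W_e-W_f$ is nondecreasing. In a length layer this holds because the slopes of $W_e$ are lengths of routes starting with $e$. In a switch layer it follows from the concavity of $W_w$.

Call an integer $\lambda$ *relevant* for $v$ if $|\lambda|$ is at most the sum of $|\beta_e|$ over all arcs in the layers before $v$. Then $\lambda+\beta_e$ is relevant for the head of $e$. For each pair $e,f$ as above, a single threshold tells which relevant $\lambda$ satisfy $W_e(\lambda)\le W_f(\lambda)$.

We compute these thresholds backwards. Once they are known at all stages after $v$, we can evaluate $W_e(\lambda)$ for a relevant $\lambda$ by following one route, since the thresholds identify a best arc at each node reached. Binary search then gives the thresholds at $v$. □

We now define a semidefinite relaxation of $P(D)$. Let $\mathcal F_q$ be the space of functions on paths given by polynomials of degree at most $q$ in the $z_e$. Let $\mathcal L$ be the set of linear functionals $L$ on $\mathcal F_8$ such that
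$$L(1)=1,\qquad L(f^2)\ge0\ \text{ for all }f\in\mathcal F_4 .$$
If $D$ has $a$ arcs, then $\mathcal L$ is described by a linear matrix inequality of order $O(a^4)$. For $L\in\mathcal L$, the formula $\|f\|=L(f^2)^{1/2}$ defines a seminorm on $\mathcal F_4$, and $|L(ff')|\le\|f\|\,\|f'\|$.

A function is *local* if it depends only on the arc used in one layer. Local functions lie in $\mathcal F_1$. If $g$ is local and $|g|\le1$, then $\sqrt{1-g^2}$ is local, and therefore $\|gf\|\le\|f\|$ for $f\in\mathcal F_3$.

Say that $f$ has *weight at most $W$ in degree $q$* if it is a linear combination of products of $q$ such functions $g$, with coefficients whose absolute values sum to at most $W$. In that case
$$\|ff'\|\le W\|f'\|\qquad\text{for all }f'\in\mathcal F_{4-q}.\tag{2}$$

The next lemma concerns linear functions that take only the values $0$ and $1$ when certain errors $V_j$ vanish. It shows that, under $L$, their failure to be $0/1$-valued is of *second* order in the errors.

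**Lemma 2** *Consider a rooted tree with at most $\nu$ nodes. Each node $u$ carries a local $0/1$ function $h_u$, and each non-root node $j$ carries local $0/1$ functions $\chi_j,\ell_j$ with $\chi_j\ell_j=0$. With sums taken over the children $j$ of $u$, assume that $h_u+\sum_j\chi_j\le1$, and define*
$$H_u=h_u+\sum_j(H_j-\ell_j),\qquad V_j=(1-\chi_j)(H_j-\ell_j).$$
*Let $H$ be the function at the root, let $L\in\mathcal L$, and let $\sigma$ be the sum of $\|V_j\|$ over all non-root nodes. Then for every local $g$ with $|g|\le1$,*
$$|L(g(H^2-H))|\le264\,\nu^2\sigma^2 .$$

**Proof:** Put $p(t)=t^2-t$ and $q(t)=(2t-1)p(t)$. For a node $u$ with children $j$, let
$$K_u=h_u+\sum_j\chi_jH_j,\qquad \Sigma_u=\sum_jV_j,\qquad\sigma_u=\sum_j\|V_j\|.$$
Then $H_u=K_u+\Sigma_u$. The functions $h_u,\chi_j$ have disjoint supports, and $p,q$ vanish at $0$ and $1$. Hence $p(K_u)=\sum_j\chi_jp(H_j)$ and $q(K_u)=\sum_j\chi_jq(H_j)$.

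By induction, if the subtree at $u$ has $\nu_u$ nodes, then $H_u$ has weight at most $2\nu_u-1$ in degree 1. So, in degree 2, the function $K_u$ has weight at most $2\nu-1$, the functions $\Sigma_u$ and $V_j$ have weight at most $2\nu$, and $\Phi=g(2H-1)$ has weight at most $4\nu$.

**Claim 1:** *For every $u$, both $\|p(H_u)\|$ and $\|p(K_u)\|$ are at most $4\nu\sigma$.*

We have $p(H_u)=p(K_u)+(H_u+K_u-1)\Sigma_u$. By (2),
$$\|p(K_u)\|\le\sum_j\|p(H_j)\|,\qquad \|p(H_u)\|\le\sum_j\|p(H_j)\|+4\nu\sigma_u.$$
Iterating over the subtree at $u$ proves the claim.

**Claim 2:** $|L(\Phi\,q(H))|\le200\,\nu^2\sigma^2$.

Since $q'=1+6p$, Taylor's formula gives
$$q(H_u)=q(K_u)+(1+6p(K_u))\Sigma_u+(6K_u-3+2\Sigma_u)\Sigma_u^2 .$$
We have $H_j=\ell_j+V_j$ where $\chi_j=0$, and $V_j=0$ where $\chi_j=1$. So the same formula gives
$$(1-\chi_j)q(H_j)=V_j+(6\ell_j-3+2V_j)V_j^2 .$$
The first-order terms therefore cancel in $Q_u=q(H_u)-\sum_jq(H_j)$, leaving
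$$Q_u=6p(K_u)\Sigma_u+(6K_u-3+2\Sigma_u)\Sigma_u^2-\sum_j(6\ell_j-3+2V_j)V_j^2 .$$
Multiply by $\Phi$ and apply the Cauchy–Schwarz inequality to each term, with $\Phi\Sigma_u$ or $\Phi V_j$ as one factor. The multipliers of $\Sigma_u^2$ and $V_j^2$ have weights at most $19\nu$ and $7\nu$ in degree 2. By (2) and Claim 1,
$$|L(\Phi Q_u)|\le4\nu\,(24\nu+19\nu+7\nu)\,\sigma\sigma_u=200\,\nu^2\sigma\sigma_u .$$
The claim follows, because $q(H)=\sum_uQ_u$ and $\sum_u\sigma_u=\sigma$.

Finally, $(2t-1)^2=1+4p(t)$ implies $g\,p(H)=\Phi\,q(H)-4g\,p(H)^2$. By the two claims, $|L(g\,p(H))|\le(200+64)\nu^2\sigma^2$. □

**Theorem 3** *Suppose that every node of $D$ has in-degree at most $n$, where $n\ge2$. Suppose also that there are numbers $0<\gamma_i\le\Gamma_i$, $i=1,\dots,k$, with the following properties.*

1. *The arcs of length layer $i$ satisfy $|d_e|\le\Gamma_i$, and the lengths of any two of them with a common tail differ by at least $\gamma_i$.*
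2. *$\gamma_i\ge531\,n^{3k}\sum_{j<i}\Gamma_j$ for all $i$.*

*Then $P(D)=\{(L(z_e),L(z_eR_e))_e:\ L\in\mathcal L\}$.*

**Proof:** Expectation with respect to any distribution on paths belongs to $\mathcal L$, which gives one inclusion. For the other, fix $L\in\mathcal L$. We must show that $L(F)\ge\min F$ for every $F$ of the form (1).

By continuity and scaling, we may assume that $\beta$ is integer. Adding a constant to all $\beta_e$ in one layer changes $F$ by an element of $\mathcal F_1$, which can be compensated in $\alpha$. So we may also assume that $\beta\ge0$.

At a given stage, let $\Lambda$ denote the sum of the $\beta_e$ over the arcs that the path has already used. Let $\Lambda_i$ be this function just before length layer $i$, and let $\bar d_i$ be the local function giving the length of the arc used in that layer. Then
$$F=\sum_e\alpha_ez_e+\sum_i\bar d_i\Lambda_i .$$

**Claim 1:** *There is a random path that uses each arc $e$ with probability $L(z_e)$ and has the following property. For each node $v$ with ordered outgoing arcs $e_1,\dots,e_g$, there are integers $0=\tau_0\le\tau_1\le\dots\le\tau_{g-1}$, and $\tau_g=\infty$, such that $\tau_{a-1}\le\Lambda\le\tau_a$ at $v$ whenever the path uses $e_a$.*

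The numbers $L(z_e)=L(z_e^2)$ are nonnegative and form a unit flow. We build the distribution layer by layer. The partial paths reaching $v$ have total mass $L(Z_v)$. Sort this mass by increasing $\Lambda$, send the first $L(z_{e_1})$ of it along $e_1$, the next $L(z_{e_2})$ along $e_2$, and so on. The $\tau_a$ are the corresponding quantiles, or $0$ if no mass reaches $v$. This proves the claim.

For $\theta\in\mathbb Z$ we now define functions $H_{v,\theta}$ and $H_{e,\theta}$ in $\mathcal F_1$. At the source, $H_{v,\theta}$ is $1$ for $\theta\le0$ and $0$ otherwise. With the notation of Claim 1, put
$$H_{e_a,\theta}=\begin{cases}z_{e_a}&\text{if }\theta\le\tau_{a-1},\\ H_{v,\theta}-\sum_{b>a}z_{e_b}&\text{if }\tau_{a-1}<\theta\le\tau_a,\\ 0&\text{if }\theta>\tau_a,\end{cases}
\qquad H_{w,\theta}=\sum_{e\text{ entering }w}H_{e,\theta-\beta_e}.\tag{3}$$
By induction, $H_{v,\theta}=Z_v$ for $\theta\le0$, and $H_{v,\theta}=0$ for large $\theta$. Moreover
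$$\sum_aH_{e_a,\theta}=H_{v,\theta},\qquad \sum_{\theta\ge1}H_{e,\theta-\beta_e}=\beta_ez_e+\sum_{\theta\ge1}H_{e,\theta}.$$
It follows that on *every* path, at each stage,
$$\Lambda=\sum_{v\text{ in the stage}}\ \sum_{\theta\ge1}H_{v,\theta}.\tag{4}$$
On the support of the random path, Claim 1 and induction give the stronger statement
$$H_{v,\theta}=Z_v\,\mathbf 1[\Lambda\ge\theta],\qquad H_{e,\theta}=z_e\,\mathbf 1[\Lambda\ge\theta],\tag{5}$$
where $\Lambda$ is taken at the stage of $v$ and at the stage of the tail of $e$, respectively.

Let $\Omega_i$ be the set of pairs $\omega=(v,\theta)$ with $\theta\ge1$ and $v$ a tail in length layer $i$. For such a pair, take the index $a$ with $\tau_{a-1}<\theta\le\tau_a$ and set
$$e(\omega)=e_a,\quad\chi_\omega=z_{e_a},\quad\ell_\omega=\sum_{b>a}z_{e_b},\quad G_\omega=H_\omega-\ell_\omega,\quad V_\omega=(1-\chi_\omega)G_\omega .$$
Only finitely many $G_\omega$ are nonzero. Since $\bar d_i\ell_\omega$ is local, (4) shows that $F=F_1+F_2$, where $F_1\in\mathcal F_1$ and
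$$F_2=\sum_i\sum_{\omega\in\Omega_i}(\bar d_i-d_{e(\omega)})\,G_\omega .$$
As $G_\omega=H_{e(\omega),\theta}$, equation (5) shows that $F_2$ vanishes on the support of the random path. Also $L$ agrees on $\mathcal F_1$ with the expectation over that path. Thus $L(F_1)=\mathbb E F\ge\min F$, and it remains to prove that $L(F_2)\ge0$.

**Claim 2:** *The pairs form a forest in which each $\omega=(v,\theta)\in\Omega_i$ has at most $n$ children $j$, all in $\Omega_{i+1}$, and*
$$H_\omega=h_\omega+\sum_j(H_j-\ell_j),\qquad h_\omega+\sum_j\chi_j\le Z_v$$
*for some local $0/1$ function $h_\omega$.*

For $i=k$ we have $H_\omega=0$, and $\omega$ is a leaf. Next consider the arcs $e_1,e_2$ from $u$ to $w$ in a switch layer. Since $\beta_{e_1}\le\beta_{e_2}$, (3) reduces to
$$H_{w,\theta}=\begin{cases}H_{u,\theta-\beta_{e_1}}&\text{if }\theta\le\tau_1+\beta_{e_1},\\ z_{e_2}&\text{if }\tau_1+\beta_{e_1}<\theta\le\tau_1+\beta_{e_2},\\ H_{u,\theta-\beta_{e_2}}&\text{if }\theta>\tau_1+\beta_{e_2}.\end{cases}$$
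Here $Z_w=Z_u$, and distinct values of $\theta$ refer to distinct pairs at $u$.

Trace $H_\omega$ back through the switch layers preceding $v$. If we meet the middle case or an index that is at most $0$, then $H_\omega$ is a local $0/1$ function bounded by $Z_v$, and $\omega$ is a leaf. Otherwise $H_\omega=H_{v',\theta'}$, where $v'$ is a head in length layer $i+1$ with $Z_{v'}=Z_v$, and $(v',\theta')$ determines $\omega$.

By (3), each arc $e$ entering $v'$ contributes to $H_{v',\theta'}$ either $z_e$, or $0$, or $G_j$ for a pair $j\in\Omega_{i+1}$ with $e(j)=e$. Let $h_\omega$ be the sum of the contributions of the first kind, and let the pairs $j$ be the children of $\omega$. Each $j$ determines $(v',\theta')$, so it has at most one parent. This proves the claim.

**Claim 3:** *With $M=531\,n^{3k}$, every $\omega\in\Omega_i$ satisfies*
$$L\big((\bar d_i-d_{e(\omega)})G_\omega\big)\ge\gamma_i\|V_\omega\|^2-M\Gamma_i\sum_j\|V_j\|^2,$$
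*where $j$ ranges over the proper descendants of $\omega$.*

The subtree at $\omega=(v,\theta)$ has at most $\nu=n^k$ nodes, and Lemma 2 applies to it. Let $\sigma=\sum_j\|V_j\|$, so that $\sigma^2\le\nu\sum_j\|V_j\|^2$.

Put $\phi=(1-2\ell_\omega)(\bar d_i-d_{e(\omega)})$. This function is local, and $|\phi|\le2\Gamma_i$. Checking the cases $\ell_\omega=0$ and $\ell_\omega=1$ gives
$$(\bar d_i-d_{e(\omega)})G_\omega=\phi\,G_\omega^2-\phi\,(H_\omega^2-H_\omega).$$
The function $\phi$ vanishes on $e(\omega)$. By the ordering of the arcs, it is at least $\gamma_i$ on the other arcs leaving $v$. Hence the local function $\phi-\gamma_i(1-\chi_\omega)+3\Gamma_i(1-Z_v)$ is nonnegative, and is the square of a local function. Therefore
$$L(\phi\,G_\omega^2)\ge\gamma_i\|V_\omega\|^2-3\Gamma_i\|(1-Z_v)G_\omega\|^2 .$$
Where $Z_v=0$, Claim 2 shows that $G_\omega$ is the sum of the $V_j$ over the children of $\omega$. So $\|(1-Z_v)G_\omega\|\le\sigma$. Lemma 2 gives $|L(\phi(H_\omega^2-H_\omega))|\le528\,\Gamma_i\nu^2\sigma^2$, and the claim follows.

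Let $E_i=\sum_{\omega\in\Omega_i}\|V_\omega\|^2$. A pair has at most one ancestor in each $\Omega_i$. Summing Claim 3 and using assumption 2, we obtain
$$L(F_2)\ge\sum_i\Big(\gamma_iE_i-M\Gamma_i\sum_{l>i}E_l\Big)=\sum_iE_i\Big(\gamma_i-M\sum_{j<i}\Gamma_j\Big)\ge0. \qquad\square$$

Our last tool gives lower bounds. For $x,a\in\{0,1\}^N$, let $\Delta(x,a)=\{j:x_j\ne a_j\}$.

**Lemma 4** *Let $Y$ be a polyhedron containing points $\pi(x)$, $x\in\{0,1\}^N$, and let $\prec$ be a linear order on $\{0,1\}^N$. For $a\in\{0,1\}^N$ and $S\subseteq\{1,\dots,N\}$, let $F_{a,S}$ be an affine function that is nonnegative on $Y$. Assume that:*

1. *$F_{a,S}(\pi(a))>0$ for all $a$ and $S$.*
2. *For all $x\prec a$ there is a set $J(x,a)\subseteq\Delta(x,a)$ such that $F_{a,S}(\pi(x))=0$ whenever $S\cap\Delta(x,a)=J(x,a)$.*

*Then every linear extended formulation of $Y$ has size at least $(4/3)^N-1$.*

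**Proof:** Let $g_1\ge0,\dots,g_p\ge0$ be the inequalities of a formulation, put $g_0=1$, and fix a preimage $\hat\pi(x)$ of each $\pi(x)$. By Farkas' lemma, on the feasible set each $F_{a,S}$ equals a nonnegative combination of $g_0,\dots,g_p$. By assumption 1, we can assign to $(a,S)$ an index $l$ that has a positive coefficient and satisfies $g_l(\hat\pi(a))>0$. There are $4^N$ pairs $(a,S)$, so it suffices to show that each index is assigned to at most $3^N$ of them.

Fix $l$ and let $A=\{x:g_l(\hat\pi(x))>0\}$. If $l$ is assigned to $(a,S)$, then $a\in A$ and $F_{a,S}(\pi(x))>0$ for all $x\in A$. So for each $x\in A$ with $x\prec a$, the set $S$ avoids the pattern "$S\cap\Delta(x,a)=J(x,a)$".

Fix $a$ and a coordinate $j$, and modify every pattern involving $j$ so that it requires $j\in S$. This does not decrease the number of sets that avoid all the patterns. Indeed, fix $S\setminus\{j\}$ and consider the patterns that it matches outside $j$. If there are none, or if one of them does not involve $j$, nothing changes. Otherwise exactly one of the two completions is excluded after the modification, and at least one was excluded before.

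After doing this for all $j$, the sets that remain are those containing no $\Delta(x,a)$ with $x\in A$ and $x\prec a$. For such an $S$, the point $a$ is the first element of $A$ in the subcube $\{x:\Delta(x,a)\subseteq S\}$. The subcube thus determines both $S$ and $a$, and $\{0,1\}^N$ has $3^N$ subcubes. □

## 3 Three results on the mixing set

By Meyer's theorem [10], the convex hull of a nonempty rational mixed-integer set is a polyhedron with the same recession cone as its linear relaxation. So $\operatorname{conv}(X^{CDIV})$ is the sum of the convex hull of its vertices and the pointed cone
$$\mathcal C=\{(s,r,y):\ s\ge0,\ r\ge0,\ s+r_t+c_ty_t\ge0\text{ for all }t\}.$$

Put $C_0=0$, and define
$$B_0=\{0\},\qquad B_t=b_t+c_t\mathbb Z\quad(1\le t\le m),\qquad T_i=\{0,b_1,\dots,b_m\}+C_i\mathbb Z\quad(1\le i\le k).$$
Let $\rho_t(s)\in[0,c_t)$ be the residue of $b_t-s$ modulo $c_t$. For any $s\ge0$ and $\delta\in\{0,1\}^m$, the formulas
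$$r_t=\delta_t\rho_t(s),\qquad y_t=\frac{b_t-s-\rho_t(s)}{c_t}+1-\delta_t\tag{6}$$
define a point of $X^{CDIV}$.

**Lemma 5** *Every vertex of $\operatorname{conv}(X^{CDIV})$ has the form (6), with $0\le s<C_k$ and $\operatorname{dist}(s,T_i)\le C_{i-1}$ for $i=1,\dots,k$.*

**Proof:** A vertex lies in $X^{CDIV}$ and is not the midpoint of two other points of that set. Hence $r_t=(b_t-s-c_ty_t)^+$. Let $f=\lfloor(b_t-s)/c_t\rfloor$. If $y_t\ge f+2$, both changes $y_t\pm1$ are feasible. If $y_t\le f-1$, both changes $(r_t\mp c_t,\,y_t\pm1)$ are feasible. This proves (6). If $s\ge C_k$, we could change $s$ by $\pm C_k$ and each $y_t$ by $\mp C_k/c_t$.

Suppose that $\operatorname{dist}(s,T_i)>C_{i-1}$. Take $\epsilon=C_{i-1}$ if $i\ge2$, and a small $\epsilon>0$ if $i=1$. The interval $[s-\epsilon,s+\epsilon]$ misses $T_i$, and in particular lies in $(0,\infty)$.

Change $s$ by $\pm\epsilon$. In the rows with $c_t<C_i$, change $y_t$ by $\mp\epsilon/c_t$. In the other rows, keep $y_t$ and recompute $r_t=(b_t-s-c_ty_t)^+$. This expression is affine in $s$ on the interval, because $b_t-c_ty_t\in T_i$. The vertex is then the midpoint of two feasible points, a contradiction. □

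We organize these values of $s$ by nested intervals. A *cell system* consists of families $\mathcal I_1,\dots,\mathcal I_k$ of bounded intervals, called the *cells* of levels $1,\dots,k$, such that:

- The cells of $\mathcal I_i$ are pairwise disjoint, each contains its left endpoint and a point of $T_i$, and the family is invariant under translation by $C_i$.
- The cells of $\mathcal I_1$ are the single points of $T_1$.
- For $i\ge2$, every cell of $\mathcal I_{i-1}$ at distance at most $C_{i-1}$ from $T_i$ is contained in a cell of $\mathcal I_i$. It is called a *child* of that cell.

Cells of level $i$ have length at most $C_i$, and there are at most $m+1$ of them modulo $C_i$.

**Lemma 6** *Let $n=24(m+1)^3$. Every cell system gives an ordered layered network $D$ and an affine map $\psi$ such that*
$$\operatorname{conv}(X^{CDIV})=\psi(P(D))+\mathcal C .$$
*The network has $k$ length layers, $O(km^5)$ arcs and in-degrees at most $n$. For $i<k$, the arcs leaving a node in length layer $i$ have lengths $\min J-\min I$, for one cell $I\in\mathcal I_{i+1}$ and distinct children $J$ of $I$. The arcs of length layer $k$ have lengths $\min J$, for distinct cells $J\in\mathcal I_k$ that meet $[0,C_k]$.*

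**Proof:** Discard all cells contained in $(-\infty,0)$. Add a root, with the convention that its left endpoint is $0$, whose children are the cells of level $k$ meeting $[0,C_k]$. Consider the tree of its descendants.

By induction, the cells of level $i$ originally cover $T_i$. Each remaining cell of level $i\ge2$ contains a nonnegative point of $T_i\subseteq T_{i-1}$, so it has a child. Hence the leaves are nonnegative points of $T_1$. By Lemma 5, they include the value of $s$ at every vertex.

At most $3(m+1)$ points of $T_i$ lie within distance $C_{i-1}$ of a given cell of level $i$. At most $4(m+1)$ cells of level $i-1$ lie within that distance of a given point. So each cell has at most $12(m+1)^2$ children, and the same bound holds for the root.

Call two cells $I$ and $I+d$ of level $i$ *similar* if $d\in C_i\mathbb Z$ and
$$(I+d)\cap B_t=(I\cap B_t)+d\qquad\text{for }t=0,\dots,m.$$
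The condition for $t=0$ implies that either $d=0$ or both cells lie in $(0,\infty)$. Hence translation by $d$ maps the children of $I$ onto those of $I+d$, and maps each child to a similar cell.

**Claim 1:** *Each level has at most $2(m+1)$ similarity classes.*

One cell contains $0$. Among the others, those meeting no $B_t$ with $c_t>C_i$ form at most $m+1$ classes. To each remaining cell assign a row $t$ of largest capacity such that the cell meets $B_t$. Two cells with the same $t$ differ by a multiple of $c_t$. This translation preserves every $B_{t'}$ with $c_{t'}\le c_t$, and neither cell meets the other sets $B_{t'}$. So the two cells are similar, and the claim follows.

The *type* of a cell $J$ with parent $I$ consists of the similarity class of $I$ and the number $\min J-\min I$. Cells of the same type are similar, and each level has at most $n$ types.

Take the root and the types as nodes. Join the type of $I$ to the type of each child $J$ by an arc of length $\min J-\min I$. The paths of this network correspond to the leaves $s$. The total length of a path is $s$, and the length remaining after the type of $J$ is $s-\min J$. The network is ordered because the children of a cell are disjoint intervals.

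Call a cell $J$ of level $i$ *decisive* for row $t$ if it is the first cell on the way down from the root such that $C_i\le c_t$, and either $J\cap B_t=\emptyset$ or $i=1$. Every leaf $s$ lies below, or is equal to, exactly one such cell, and
$$\rho_t(s)=\rho_t(\min J)-(s-\min J).\tag{7}$$

**Claim 2:** *The type of $J$ determines whether $J$ is decisive for $t$, and if so, it determines $\rho_t(\min J)$.*

A cell $J$ with the stated properties is the first such cell exactly when $C_i=c_t$ or its parent meets $B_t$. All these conditions depend only on the type. In both cases, two cells of this type differ by a multiple of $c_t$. This proves the claim.

To obtain $D$, insert $m$ switch layers after each length layer. Let $e^0(v,t)$ and $e^1(v,t)$ be the two arcs in the $t$-th switch layer after type $v$. Let $\delta_t$ be the superscript of the arc that the path uses in the $t$-th switch layer after its decisive type for $t$. Every combination of a leaf $s$ and a vector $\delta$ occurs.

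Write $\rho_{t,v}$ for the number in Claim 2. By (7),
$$\delta_t\rho_t(s)=\sum_{v\text{ decisive for }t}z_{e^1(v,t)}\big(\rho_{t,v}-R_{e^1(v,t)}\big),$$
and $\rho_t(s)$ is the same sum taken over both arcs. Also $s=\sum_ed_ez_e$. Thus (6) is an affine function $\psi$ of $(z_e,z_eR_e)_e$. The images of the paths lie in $X^{CDIV}$ and include all the vertices. □

**Remark 7** *For a fixed leaf $s$, the convex hull of the points (6) is a product of segments. Applying Balas' formulation [1] to the union over all leaves, as in [3], gives a linear formulation of size $(m+1)^{O(k)}$.*

### 3.1 A Polynomial Algorithm

**Theorem 8** *A rational linear function can be minimized over $X^{CDIV}$ in time polynomial in the encoding length of the data.*

**Proof:** Unboundedness is detected by linear programming over $\mathcal C$. Otherwise, use the cell system with $\mathcal I_i=\{[jC_i,(j+1)C_i):j\in\mathbb Z\}$ for $i\ge2$.

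The network and the map $\psi$ of Lemma 6 can be built in polynomial time from the root down, keeping one representative cell of each type. Similarity is easy to test: the condition is automatic when $c_t\le C_i$, and each of the other sets $B_t$ has at most one point in the cell. The objective composed with $\psi$ has the form (1), so Lemma 1 applies. □

### 3.2 A Lower Bound for Linear Formulations

Fix any divisible capacities $C_1<\dots<C_k$ with $k\ge2$, and let $N=k-1$. Consider the instance with the following $3k-2$ rows:
$$\begin{aligned}s+r_j+C_jy_j&\ge0&&j=1,\dots,k,\\ s+r'_j+C_{j+1}y'_j&\ge C_j&&j=1,\dots,N,\\ s+r''_j+C_{j+1}y''_j&\ge C_j&&j=1,\dots,N.\end{aligned}\tag{8}$$

**Theorem 9** *Every linear extended formulation of the convex hull of instance (8) has size at least $(4/3)^{k-1}-1$.*

**Proof:** For $j=1,\dots,N$, define the linear functions
$$x_j=\frac{C_{j+1}}{C_j}\,y_{j+1}-y_j,\qquad\eta_j=y'_j-y_{j+1},\qquad\zeta_j=y''_j-y_{j+1},\qquad R_j=\sum_{i<j}C_ix_i,$$
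and the affine function
$$w_j=r''_j+C_j\zeta_j-C_j(1-x_j)+R_j .$$
The functions $x_j,\eta_j,\zeta_j$ are integer on feasible points.

**Claim 1:** *The convex hull has a face $Y$ whose feasible points satisfy $x\in\{0,1\}^N$ and $w_j\ge x_jR_j$ for all $j$. For every $x\in\{0,1\}^N$, this face contains a feasible point $\pi(x)$ with that value of $x$ and with $w_j=x_jR_j$ for all $j$.*

Start with the face on which all $r_j$ and $r'_j$ vanish and $s+C_1y_1=0$. On it, $s+C_{j+1}y_{j+1}=C_jx_j+R_j$.

Suppose that $x_1,\dots,x_{j-1}$ are binary at the feasible points of the current face, so that $0\le R_j<C_j$. Rounding the first two kinds of rows gives
$$x_j\ge0,\qquad x_j+\frac{C_{j+1}}{C_j}\,\eta_j\ge1 .$$
Considering $\eta_j\ge1$ and $\eta_j\le0$ separately, we get $x_j+\eta_j\ge1$, with equality only if $(x_j,\eta_j)$ is $(0,1)$ or $(1,0)$. Pass to the face on which equality holds. After $N$ steps we reach a face $Y$ whose feasible points have $x$ binary.

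The third kind of row now reads $r''_j\ge C_j(1-x_j)-R_j-C_{j+1}\zeta_j$. Together with $r''_j\ge0$, it implies
$$r''_j+C_j\zeta_j\ge(1-x_j)(C_j-R_j).$$
This is immediate if $\zeta_j\ge0$. If $\zeta_j\le-1$, the left side is at least $C_{j+1}-C_j-R_j\ge C_j-R_j$. The displayed inequality is exactly $w_j\ge x_jR_j$.

Finally, $\pi(x)$ is given by $s=\sum_jC_jx_j$, $y_j=-\lfloor s/C_j\rfloor$, $\eta_j=1-x_j$, $\zeta_j=0$, $r_j=r'_j=0$ and $r''_j=(1-x_j)(C_j-R_j)$. This proves the claim.

For $a,x\in\{0,1\}^N$, put
$$\xi_j=x_j-a_j,\qquad U_j=C_1+\sum_{i<j}C_i\xi_i\quad(j=1,\dots,N+1).$$
Since $C_{j+1}\ge2C_j$, induction gives $|U_j|\le C_j$. For $S\subseteq\{1,\dots,N\}$, define
$$f_{a,S}(x)=C_1+\sum_{j=1}^NC_j(1-a_j)x_j+\sum_{j\in S}\xi_jU_j .$$

**Claim 2:** *With $t^\pm=\max\{\pm t,0\}$,*
$$f_{a,S}(x)=U_{N+1}^++\sum_{j\in S}(\xi_jU_j)^++\sum_{j\notin S}(\xi_jU_j)^- .$$

We have $U_{j+1}=U_j+C_j\xi_j$. This is nonnegative if $\xi_j=1$, and nonpositive if $\xi_j=-1$. For each of the three values of $\xi_j$, it follows that
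$$C_j(1-a_j)x_j=C_j\xi_j^+=U_{j+1}^+-U_j^++(\xi_jU_j)^- .$$
Summing over $j$ and using $U_1=C_1$ proves the claim.

The function $f_{a,S}$ is the sum of $\sum_{j\in S}x_jR_j$ and an affine function of $x$. Replace each $x_jR_j$ by $w_j$ to obtain an affine function $F_{a,S}$. By the two claims, $F_{a,S}\ge0$ on $Y$ and $F_{a,S}(\pi(x))=f_{a,S}(x)$. In particular $F_{a,S}(\pi(a))=C_1>0$.

Order $\{0,1\}^N$ by the distinct values $\sum_jC_jx_j$, which are multiples of $C_1$. If $x\prec a$, then $U_{N+1}\le0$. So by Claim 2, $f_{a,S}(x)=0$ whenever $S\cap\Delta(x,a)=\{j:\xi_jU_j<0\}$. Lemma 4 now gives the bound for $Y$. A formulation of the whole convex hull yields one of $Y$ by adding equations, and the theorem follows. □

**Remark 10** *Adding $C_k$ to all right-hand sides in (8) translates the set so that every $\pi(x)$ has nonnegative integer variables. The same proof then gives the same bound when the integer variables are required to be nonnegative.*

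### 3.3 A Compact Semidefinite Formulation

To apply Theorem 3, we need cells that are much shorter than the gaps between them. When the capacities grow quickly, such cells exist for every right-hand side.

**Theorem 11** *If $C_i/C_{i-1}\ge(m+1)^{80km}$ for $i=2,\dots,k$, then for every rational $b$ the polyhedron $\operatorname{conv}(X^{CDIV})$ has a semidefinite extended formulation of size $O(k^4m^{20})$.*

**Proof:** Let $n=24(m+1)^3$, $M=531\,n^{3k}$ and $\mu=2(m+1)M$. Since $n\le(m+1)^8$, we have $\mu\le(m+1)^{36k}$. The assumption therefore implies
$$C_i/C_{i-1}>4(m+1)\mu^{m+1}.\tag{9}$$

Fix $i\ge2$. The gaps between consecutive points of $T_i$ have at most $m+1$ different lengths. The $m+2$ intervals $(2\kappa,2\mu\kappa]$, with $\kappa=2\mu^jC_{i-1}$ and $j=0,\dots,m+1$, are disjoint. So one of them contains none of these lengths. Let $\kappa_i$ be the corresponding value of $\kappa$.

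The longest gap is at least $C_i/(m+1)$, which exceeds $2\kappa_i$ by (9). It therefore exceeds $2\mu\kappa_i$, and in particular $2\mu\kappa_i<C_i$.

Let $\mathcal I_i$ consist of the connected components of $T_i+[-\kappa_i,\kappa_i]$. Each contains at most $m+1$ points of $T_i$, so its length is at most $2(m+1)\kappa_i$. The left endpoints of distinct components differ by more than $2\mu\kappa_i$. A cell of level $i-1$ within distance $C_{i-1}$ of $T_i$ lies in $T_i+[-2C_{i-1},2C_{i-1}]$, and hence in one component. Thus we have a cell system.

The network of Lemma 6 satisfies assumption 1 of Theorem 3 with
$$\gamma_i=2\mu\kappa_i\quad(i\ge2),\qquad\Gamma_i=2(m+1)\kappa_{i+1}\quad(i<k),\qquad\Gamma_k=C_k,$$
and with $\gamma_1$ equal to the shortest gap of $T_1$. Note that $\gamma_i\le C_i\le\Gamma_i$ for all $i$. Since $\kappa_{i+1}\ge2C_i\ge2\kappa_i$, we have for $i\ge2$
$$M\sum_{j<i}\Gamma_j\le4(m+1)M\kappa_i=\gamma_i .$$
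So assumption 2 holds as well.

By Theorem 3, $P(D)$ has a semidefinite extended formulation of size $O((km^5)^4)$. Applying $\psi$ and adding the cone $\mathcal C$ costs $2m+1$ further linear inequalities. □

Take $m=3k-2$ and $C_i=(m+1)^{80kmi}$ in instance (8). Theorems 9 and 11 then both apply, and we obtain the following.

**Proposition 12** *For every $k\ge2$ there is a continuous mixing set with divisible capacities, having $3k-2$ rows and integer data of $O(k^3\log k)$ bits each, whose convex hull has a semidefinite extended formulation of size polynomial in $k$ and no linear extended formulation of size less than $(4/3)^{k-1}-1$.*
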